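# The Price of Positivity: Optimal Random Features for Every Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order in the exponent, how many positive random features (RFs) are needed to linearize a softmax attention head, in every dimension and for every query–key matrix. The answer consists of two water-filling formulas in the singular values of that matrix. The first governs the relative mean squared error of the kernel. Here positivity is free: the optimum over positive features equals the optimum over all real or complex features. On a ball, this optimum is strictly below the exponent of optimal positive random features (OPRFs) at every ratio of squared norm to dimension. The second formula governs the error of the attention output. Here positivity has a price: on balls whose squared radius is at most proportional to the dimension, signed features beat all positive ones by an exponential factor. Both formulas are attained by pooling correlated positive features into single coordinates. The lower bound for attention comes from a sharp inequality for conditional entropies.

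## 1 Introduction & related work

Random features [1] turn softmax attention into a computation whose memory does not grow with the sequence. Trigonometric features destabilize the attention denominator, so FAVOR+ [2] replaced them with positive ones. Likhosherstov et al. [3] minimized the variance within a one-parameter family of positive features, obtaining OPRFs and FAVOR++. Their gain is exponential in the dimension $d$ when the squared token norm $R^2$ is comparable to $d$. Later work added matrix parameters [4], couplings [5], hybrid estimators [6] and importance sampling [7, 8].

These methods improve particular representations of the kernel. They leave the following questions open:

*How many features does the best positive mechanism need for a given attention head? What is lost by insisting on positivity?*

We answer the first question for two criteria: relative mean squared error (Theorem 3.1) and error of the attention output (Theorem 3.2). Neither theorem assumes anything about the dimension, the spectrum or the form of the features. The answer to the second question depends on the criterion. Positivity costs nothing in the first exponent, but it raises the second (Theorem 3.4).

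**Earlier lower bounds.** The closest work is by Otsuka et al. [9]. They find the minimax *absolute* mean squared error of unbiased features on a ball, which trigonometric features attain, and they leave attention itself open. Opazo [10] proves exponential lower bounds for nonnegative kernel attention on a Boolean task, and Sui et al. [11] obtain rank laws in fixed dimension. Nearly tight bounds are also known for attention coresets and streaming algorithms [12, 13], whose summaries need not be sums of features.

**Origins of the techniques.** Our construction uses a two-level tree of spherical caps, as in near neighbor search [14]. The lower bound for squared error uses the standard trace–rank inequality, as does [10]. The one for attention uses a rectangle argument from communication complexity [15]. It is guided by the link between nonnegative rank and Wyner's common information [16, 17]. Our entropy inequality uses the conserved energy of a Schrödinger bridge and is a relative of the energy–transport inequality of Conforti and Tamanini [18]. The signed construction combines local Taylor expansions [19] with random Maclaurin features [20].

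## 2 Prerequisites

### 2.1 Heads and feature mechanisms

A head has the kernel $\exp(q^\top \mathbf W_{QK}k)$ on tokens with $\|q\|,\|k\|\le1$. Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be the nonzero singular values of $\mathbf W_{QK}$. The singular value decomposition turns this kernel into

$$K(x,y)=e^{x^\top y}\qquad\text{on}\qquad \mathcal E_\lambda=\Big\{x\in\mathbb R^d:\sum_i x_i^2/\lambda_i\le1\Big\}.$$

The ball of radius $R$ is the case $\lambda_i=R^2$.

A *mechanism of width $M$* is a random pair of maps $f,g:\mathcal E_\lambda\to\mathbb R^M$, jointly measurable in the input and the randomness. Its estimate is $\widehat K(x,y)=f(x)^\top g(y)$. It is *positive* if all coordinates of $f$ and $g$ are nonnegative.

A mechanism may depend on $\lambda$, may be biased, and may have arbitrarily coupled coordinates. Complex features are covered by doubling the width.

### 2.2 Measures of error

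For $p=1,2$, the relative kernel error is

$$e_p=\sup_{x,y}\big(\mathbb E\,|\widehat K(x,y)/K(x,y)-1|^p\big)^{1/p}.$$

The attention error is

$$e_{\rm att}=\sup\ \mathbb E\min\left\{1,\left|\frac{\sum_j\widehat K(x,y_j)z_j}{\sum_j\widehat K(x,y_j)}-\frac{\sum_jK(x,y_j)z_j}{\sum_jK(x,y_j)}\right|\right\}.$$

The supremum is over queries $x$, finite sequences of keys $y_j$ and values $z_j\in[0,1]$. A zero denominator counts as error 1.

If $D=\sum_j|\widehat K-K|/\sum_jK<1$, the two outputs differ by at most $D/(1-D)$. Hence $e_{\rm att}\le2e_1$.

Fix $\epsilon\in(0,1/2)$. Let $M_2^+$ and $M_{\rm att}^+$ be the least widths of positive mechanisms with $e_2\le\epsilon$ and $e_{\rm att}\le\epsilon$, respectively. Define $M_2^\pm$ and $M_{\rm att}^\pm$ in the same way, without positivity.

### 2.3 Existing positive features

FAVOR+ rests on the identity $\mathbb E\,e^{\omega^\top(x+y)}=e^{\|x+y\|^2/2}$ for a standard Gaussian $\omega$. Applying the features of [3] with a parameter $\rho_i>0$ in coordinate $i$ gives an unbiased positive mechanism of width one. By [3, Theorem 3.2], with $\rho=1/(1-8A)$ in the notation there,

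$$\mathbb E\,(\widehat K/K)^2=\prod_i\frac{1+\rho_i}{2\sqrt{\rho_i}}\;e^{\rho_i(x_i+y_i)^2}.\tag{1}$$

On a ball, put $\beta=R^2/d$ and $\rho_i=(1-t)/(1+t)$. The best worst-case value of (1) is then $\exp(d\,v_{\rm OPRF}(\beta))$, where

$$v_{\rm OPRF}(\beta)=\min_{|t|<1}\Big[4\beta\,\frac{1-t}{1+t}-\frac12\log(1-t^2)\Big].\tag{2}$$

## 3 The optimal number of features

Proofs are deferred to the Appendix.

### 3.1 Two spectral laws

For $\beta\ge0$ define

$$m(\beta)=\max_{|t|<1}\Big[\beta t+\frac12\log(1-t^2)\Big],$$

$$v(\beta)=2\beta-m(2\beta),\qquad w(\beta)=\max_{|t|\le1}\Big[\beta t+\log\big(1+\beta(1-t^2)\big)\Big]-m(\beta).$$

For $\beta>0$, the maxima in the definitions of $m$ and $w$ are attained, respectively, at

$$\tau(\beta)=\frac{\sqrt{1+4\beta^2}-1}{2\beta},\qquad t_*(\beta)=\frac{\sqrt{1+\beta+\beta^2}-1}{\beta}.$$

Maximizing over $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$, set

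$$V(\lambda)=\max_\alpha\sum_i v(\alpha_i\lambda_i),\qquad W(\lambda)=\max_\alpha\sum_i w(\alpha_i\lambda_i).$$

Both $v$ and $w$ are concave, so these are water-filling problems.

**Theorem 3.1 (Squared error).** *As $V(\lambda)\to\infty$, uniformly in $d$ and $\lambda$,*

$$\log M_2^+=(1+o(1))V(\lambda),\qquad \log M_2^\pm=(1+o(1))V(\lambda).$$

**Theorem 3.2 (Attention).** *As $W(\lambda)\to\infty$, uniformly in $d$ and $\lambda$,*

$$\log M_{\rm att}^+=(1+o(1))W(\lambda).$$

**Note:** On a ball, concavity gives $V=d\,v(R^2/d)$ and $W=d\,w(R^2/d)$. Since $v(\beta)=\min_t[2\beta(1-t)-\frac12\log(1-t^2)]$, comparison with (2) shows that $v(\beta)<v_{\rm OPRF}(\beta)$ for every $\beta>0$.

### 3.2 Pooled positive random features

The upper bounds reduce to spheres. Let $x,y$ be unit vectors in $\mathbb R^{n+1}$, and write

$$s=1+x^\top y,\qquad k=e^{R^2s},\qquad \beta=R^2/n\le\beta_0.$$

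Up to a constant factor, $k$ is the softmax kernel at radius $R$. We construct features for $k^\sigma$, where $\sigma\in[1/2,1]$. Only Section 3.3 needs $\sigma<1$.

The directions $u=\omega/\|\omega\|$ that dominate $k^\sigma=\mathbb E\,e^{\sqrt\sigma R\,\omega^\top(x+y)}$ satisfy

$$u^\top x\approx u^\top y\approx\bar a(s):=s\sqrt{\sigma\beta/(1+2\sigma\beta s)}.$$

Restricting a feature to such directions makes it sparse, so many features can share one coordinate. Sharing creates unwanted cross terms. We make these proportional to at most $k$ by giving the pooled features a common parent direction.

Put $\ell=\log R$, $\delta=\ell/\sqrt n$ and $C_0=2\sqrt{1+4\beta_0}$. The *levels* are the $O(R)$ numbers $a\in2\delta\mathbb Z\cap[0,\bar a(2)+2\delta]$. For each level, choose a pool size $N$ and a parent level $b=a\cos\psi$, with $\psi\in[0,\pi/2]$.

1. Draw a uniform unit vector $u_0$.
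2. Independently for $j=1,\dots,N$, draw a uniform unit vector $e_j\perp u_0$. Set $u_j=u_0\cos\psi+e_j\sin\psi$.
3. Draw independent radii $r_j$ from the law of $\|\omega\|$ reweighted by $\kappa_a^{-1}e^{2\sqrt\sigma Rar}\mathbf 1\{r\le C_0\sqrt n\}$, where $\kappa_a$ normalizes.
4. Define

$$\chi_j(x)=\mathbf 1\{|u_0^\top x-b|\le4\delta,\ |e_j^\top x-a\sin\psi|\le4\delta\},$$

$$g_j(y)=\sqrt{\kappa_a}\,e^{\sqrt\sigma Rr_j(u_j^\top y-a)}\chi_j(y),\qquad f_j(x)=g_j(x)\,\mathbf 1\{a-\delta\le u_j^\top x<a+\delta\}.$$

The *pooled feature* has width one:

$$Z_a=\frac1N\Big(\sum_jf_j(x)\Big)\Big(\sum_jg_j(y)\Big).$$

The estimator is $\sum_a\bar Z_a$, where $\bar Z_a$ averages $M_0$ independent copies of $Z_a$.

**Theorem 3.3 (Pooled features).** *Fix $\beta_0$ and let $R\to\infty$ with $\beta\le\beta_0$. For $\sigma=1$ and suitable $b,N,M_0$, this estimator has $e_1=o(1)$ at width $\exp(nw(\beta)+O(R\log R))$. For another choice, it has $e_2=o(1)$ at width $\exp(nv(\beta)+O(R\log R))$.*

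### 3.3 Signed features

A small factor $k^{1-\sigma}$ of the kernel can instead be supplied by a local Taylor polynomial. This saves order $(1-\sigma)R^2$ in the exponent of the pooled features. With signed features, the polynomial costs only order $(1-\sigma)^2\log\frac1{1-\sigma}\,R^2$.

**Theorem 3.4 (The price of positivity).** *For every $\beta_0$ there is $c>0$ such that, on balls with $R^2\le\beta_0d$ and $R$ sufficiently large,*

$$M_{\rm att}^\pm\le e^{-cR^2}M_{\rm att}^+.$$

**Note:** The signed mechanism has $e_1=o(1)$. Its attention denominator is therefore relatively accurate with high probability, whatever the sequence length.

## 4 Additional theoretical results

A positive feature reweights a distribution of query–key pairs by a product $f(X)g(Y)$. It cannot change the interaction between $X$ and $Y$. The next theorem bounds the entropy compatible with a given interaction. Here $h$ denotes differential entropy.

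**Theorem 4.1 (Conditional entropies).** *Let $(X,Y)\in\mathbb R^n\times\mathbb R^n$ have density $f(X)g(Y)\exp(\sum_i\theta_iX_iY_i)$, where $\theta_i>0$ and $f,g\ge0$ are bounded with compact support. For all $u_i\in(0,1/(2\theta_i))$,*

$$h(X|Y)+h(Y|X)\le\sum_i\left[\log\frac{2\pi e\,u_i}{1-\theta_iu_i}+\frac1{1-\theta_iu_i}\left(\frac{\mathbb E(X_i-Y_i)^2}{2u_i}-1\right)\right].$$

**Note:** The two sides agree for products of exchangeable bivariate Gaussians with $u_i=\mathbb E(X_i-Y_i)^2/2$.

## 5 Numerical comparison

The table evaluates the formulas on a ball. Each entry is the leading term of the logarithm of the width, divided by $d$.

| $\beta=R^2/d$ | $\beta\to0$ | $1/8$ | $1/2$ | $2$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| Independent OPRFs, squared error | $4\beta$ | 0.301 | 0.690 | 1.251 | $\frac12\log(2e\beta)$ |
| Optimum, squared error | $2\beta$ | 0.220 | 0.623 | 1.224 | $\frac12\log(2e\beta)$ |
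| Positive optimum, attention | $5\beta/4$ | 0.145 | 0.466 | 1.053 | $\frac12\log(4\beta)$ |

For squared error, OPRFs approach optimality among all mechanisms when $R^2\gg d$. When $R^2\ll d$, they use roughly the square of the optimal width.

## 6 Limitations of this work

The results concern exponents, and we make no claim about trained models of current size. Width measures the recurrent state; evaluating a pooled feature also requires visiting its pool. The estimators have vanishing relative bias but are not exactly unbiased. The attention lower bound uses worst-case sequences of unrestricted length. We separate $M_{\rm att}^\pm$ from $M_{\rm att}^+$ on balls, but do not determine the exponent of $M_{\rm att}^\pm$.

## 7 Conclusion

The singular values of a head determine its optimal positive width through two explicit functions, and pooled features attain both optima. Positivity is compatible with the best possible exponent for relative squared error. For the attention output, it can be exponentially costly.

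## A Appendix

### A.1 Properties of $v$ and $w$

The maximizers satisfy $\tau=\beta(1-\tau^2)$ and $2t_*-1=\beta(1-t_*^2)$. Both increase with $\beta$, and

$$\tau<t_*,\qquad t_*\ge\tfrac12,\qquad \frac1{1+2\beta}\le1-\tau\le\frac1{2\beta}.$$

Differentiating the maxima gives

$$v'(\beta)=2(1-\tau(2\beta)),\qquad w'(\beta)=1-\tau+\frac{(1-t_*)^2}{2t_*}.$$

Thus each $\varphi\in\{v,w\}$ is increasing and concave, with $\varphi(\beta)=\varphi'(0)\beta+O(\beta^2)$ near zero and $\beta\varphi'(\beta)\le1$. For $z\ge1$ it follows that

$$\varphi(\beta)\ge\tfrac12\log(1+2\beta),\qquad\varphi(z\beta)\le z\varphi(\beta),\qquad\varphi(z\beta)\le\varphi(\beta)+\log z.\tag{3}$$

### A.2 Proof of Theorem 3.3

Constants here depend only on $\beta_0$. We write $A\lesssim B$ for $A\le e^{CR\ell}B$. For $p\in[1/2,2]$ define

$$\Gamma_p(a)=\inf_{s>2a^2}\Big[pR^2s-\frac n2\log\Big(1-\frac{2a^2}s\Big)\Big],\qquad\Phi_p(a)=\Gamma_p(a)+n\log(1-a^2).$$

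The minimizer and the derivative are

$$s_p(a)=a^2+a\sqrt{a^2+\tfrac1{p\beta}},\qquad\Gamma_p'(a)=2pR^2\Big(a+\sqrt{a^2+\tfrac1{p\beta}}\Big)=\frac{2na}{s_p(a)-2a^2}.\tag{4}$$

The function $\bar a$ is the inverse of $s_\sigma$. At $a=\bar a(s)$, with $t=s-1$,

$$1-\frac{2a^2}s=\frac1{1+2\sigma\beta s},\qquad(1+2\sigma\beta s)(1-a^2)=1+\sigma\beta(1-t^2).\tag{5}$$

For $b_p=\sqrt{\tau(p\beta)}$, substitution gives

$$s_p(b_p)=1+\tau(p\beta),\qquad\Phi_p(b_p)=pR^2+n\,m(p\beta).\tag{6}$$

All levels are $O(R/\sqrt n)$ and bounded away from 1. Moving $a$ by $O(\delta)$ therefore changes $\Gamma_p(a)$ and $\Phi_p(a)$ by $O(R\ell)$, and $s_p(a)$ by $O(\ell/R)$.

**Basic estimates.** For every $s'>2a^2$ we have $2\sqrt\sigma Rar\le\sigma R^2s'+a^2r^2/s'$. The chi-square moment generating function, with $s'=s_\sigma(a)$, gives $\kappa_a\lesssim e^{\Gamma_\sigma(a)}$. Also, $\chi_j(x)=1$ implies $|u_j^\top x-a|\le8\delta$. Hence

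$$f_j\le g_j\lesssim e^{\Gamma_\sigma(a)/2}\chi_j.\tag{7}$$

We use the standard cap bound: for $u$ uniform on $S^n$, a unit vector $e$ and $z\in[0,1]$, one has $\mathbb P(u^\top e\ge z)\le(1-z^2)^{n/2}$. Let $\mathcal P$ be the event that both $u_0^\top x$ and $u_0^\top y$ lie within $4\delta$ of $b$. Applying the cap bound along $x+y$, whose squared length is $2s$, gives

$$\mathbb P(\chi_j(x)\chi_j(y)=1)\lesssim k^pe^{-\Gamma_p(a)},\qquad\mathbb P(\mathcal P)\lesssim k^pe^{-\Gamma_p(b)}.\tag{8}$$

Applying it inside $u_0^\perp$ gives

$$\mathbb P(\chi_j(x)=1\mid u_0)\lesssim q:=\Big(\frac{1-a^2}{1-b^2}\Big)^{n/2}.\tag{9}$$

Split $Z_a=Z_a^=+Z_a^{\ne}$, where $Z_a^==N^{-1}\sum_jf_j(x)g_j(y)$. Members of a pool are independent given $u_0$. So (7)–(9) imply

$$\mathbb EZ_a^{\ne}\lesssim(N-1)e^{\Gamma_\sigma(a)}q^2\,\mathbb P(\mathcal P)\lesssim(N-1)\,k\,e^{\Phi_\sigma(a)-\Phi_1(b)}.\tag{10}$$

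**The mean.** Exponential tilting gives $\mathbb EZ_a^==k^\sigma\pi_a$. Here $\pi_a$ is the probability that the radius cutoff and all indicators in $f_1(x)g_1(y)$ hold when

$$r_1u_1\sim\mathcal N(\sqrt\sigma R(x+y),I).$$

Given $r_1u_1$, the vector $u'=e_1\cos\psi-u_0\sin\psi$ is uniform on the unit sphere of $u_1^\perp$.

Under this law, $r_1u_1^\top x$ is normal with mean $\sqrt\sigma Rs$ and variance 1. The radius $r_1$ has Gaussian tails around $\sqrt{n+2\sigma R^2s}+O(1)$. Thus

$$\mathbb P(|u_1^\top x-\bar a(s)|>z)\le Ce^{-cnz^2},$$

and the same holds for $y$.

With probability $1-o(1)$, both projections lie within $\delta$ of $\bar a(s)$, the radius cutoff holds, and $|u'^\top x|,|u'^\top y|\le\delta$. In that case all indicators hold at exactly one level. They never hold at two levels. Since $\bar a'\ge c\sqrt\beta$ on $[0,3]$, we obtain

$$\sum_a\pi_a=1-o(1),\qquad\sum_{|a-\bar a(s)|>2\delta}\pi_a=o(1),\qquad\pi_a\le e^{C\ell^2-cR^2(s-s_\sigma(a))^2}.\tag{11}$$

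**The error $e_1$.** The next lemma is also used for Theorem 3.4. With $\tau=\tau(\beta)$, put

$$\underline w=\frac12\log\frac{1+\tau}{1-\tau},\qquad w_\sigma=\max_{|t|\le1}\big[\beta t+\log(1+\sigma\beta(1-t^2))\big]-m(\beta).$$

The objective defining $w_1=w(\beta)$ takes the value $\underline w$ at $t=\tau$. In particular, $\underline w\le w(\beta)$.

**Lemma A.1.** *For each $\Delta\ge0$ one can choose $b$, $N$ and $M_0\lesssim\exp(n\max\{\underline w,w_\sigma\}+\Delta)$ so that, uniformly in $x,y$,*

$$\mathbb E\Big|\sum_a\bar Z_a^=-k^\sigma\Big|=o(k^\sigma),\qquad\sum_ae^{(1-\sigma)R^2s_\sigma(a)+\Delta}\,\mathbb E\bar Z_a^{\ne}=o(k).$$

*Proof.* If $a\le b_1$, take $b=a$ and $N=1$. Otherwise take $b=b_1$ and

$$N=\max\Big\{1,\Big\lfloor\exp\big(\Phi_1(b_1)-\Phi_\sigma(a)-(1-\sigma)R^2s_\sigma(a)-\Delta-C_1R\ell\big)\Big\rfloor\Big\}.$$

For large $C_1$, the second claim follows from (10).

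By (11), the first claim needs a variance bound only when $|a-\bar a(s)|\le2\delta$. Write $Y=f_1(x)g_1(y)$. Then $\mathbb EY\le k^\sigma$, and (5) and (7) give $Y\lesssim k^\sigma(1+2\sigma\beta s)^{n/2}$.

Let $s^\circ=s_\sigma(b_1)$. By (4) and (6), $s^\circ\ge1+\tau$. Hence

$$(1+2\sigma\beta s^\circ)^{n/2}=(1-2\tau/s^\circ)^{-n/2}\le e^{n\underline w}.$$

If $a\le b_1$, then $s\le s^\circ+O(\ell/R)$, so $\mathbb E(Z_a^=)^2\lesssim k^{2\sigma}e^{n\underline w}$.

If $a>b_1$, conditional independence gives

$$\mathbb E(Z_a^=)^2\le k^\sigma\Big(\frac{\sup Y}N+\sup_{u_0}\mathbb E[Y\mid u_0]\Big).$$

By (5), (6) and the choice of $N$,

$$\log\frac{\sup Y}{Nk^\sigma}\le n\big[\beta t+\log(1+\sigma\beta(1-t^2))-m(\beta)\big]+\Delta+O(R\ell).$$

The bracket is at most $w_\sigma$. For the other term, $s\ge s^\circ-O(\ell/R)$, so $s-2a^2$ is bounded away from zero. On $\mathcal P$, the projection of $x+y$ onto $u_0^\perp$ has squared length $2s-(2b+O(\delta))^2$. The event $Y>0$ requires $e_1^\top(x+y)\ge2a\sin\psi-8\delta$. The cap bound gives

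$$\mathbb E[Y\mid u_0]\lesssim k^\sigma\Big(\frac s{s-2a^2}\Big)^{n/2}\Big(\frac{s-2a^2}{s-2b^2}\Big)^{n/2}=k^\sigma\Big(1-\frac{2\tau}s\Big)^{-n/2}\lesssim k^\sigma e^{n\underline w}.$$

Averaging $M_0$ copies proves the first claim. ∎

Taking $\sigma=1$ and $\Delta=0$ proves the assertion about $e_1$.

**The error $e_2$.** Take $\sigma=1$, $b=\min\{a,b_2\}$ and

$$N=\max\big\{1,\lfloor\exp(\Phi_1(b)-\Phi_1(a)-C_1R\ell)\rfloor\big\}.$$

By (10) and (11), the relative bias is $o(1)$.

Let $\Psi(a)=\Gamma_1(a)+\frac n2\log(1-a^2)$. Choosing $s=2$ in the definition of $\Gamma_1$ shows that $\Psi\le2R^2$. By (4), $\Psi$ increases as long as $s_1(a)\le2$. Therefore

$$Nq\le\max\{1,e^{\Psi(b)-\Psi(a)}\}\lesssim1.$$

Expand $(\sum_j\chi_j(x))^2(\sum_j\chi_j(y))^2$ and group its four indices into classes of equal indices. Given $u_0$, summing over the index of any class contributes a factor $\lesssim Nq\lesssim1$. There are two kinds of pattern:

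- If some class involves both $x$ and $y$, the pattern contributes $\lesssim N\,\mathbb P(\chi_1(x)\chi_1(y)=1\mid u_0)$.
- Otherwise there are at least two classes, and it contributes $\lesssim(Nq)^2\mathbf 1_{\mathcal P}$.

Using (7), and (8) with $p=2$, we get

$$\mathbb EZ_a^2/k^2\lesssim N^{-1}e^{2\Psi(a)-\Phi_2(a)}+e^{2\Psi(a)-\Phi_2(b)}\lesssim e^{2\Psi(a)-\Phi_2(b)}.$$

The last step uses the choice of $N$ and the fact that $\Phi_2-\Phi_1$ increases, by (4).

For $a\ge b_2$, equation (6) bounds the exponent by $4R^2-\Phi_2(b_2)=nv(\beta)$. For $a<b_2$, the exponent is $2\Gamma_1(a)-\Gamma_2(a)$. This increases by (4), so it is at most its value at $b_2$. Thus some $M_0\lesssim e^{nv(\beta)}$ gives $e_2=o(1)$. ∎

### A.3 Proof of the upper bounds in Theorems 3.1 and 3.2

Let $(\varphi,\Lambda,p)$ be $(v,V(\lambda),2)$ or $(w,W(\lambda),1)$. Fix a small $\eta>0$, set $T=e^{3/\eta}$, and let $\Lambda\to\infty$.

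We split the coordinates into a bounded number of blocks and take the tensor product of independent positive mechanisms. Widths multiply. If each of $j$ factors has $e_p\le\epsilon'$, their product has $e_p\le(1+\epsilon')^j-1$. It therefore suffices to achieve an arbitrarily small constant error in each block.

**Extreme singular values.** Fewer than $\eta\Lambda$ indices have $\lambda_i\ge T\Lambda$. Otherwise, giving $\alpha_i=1/\Lambda$ to $\lceil\eta\Lambda\rceil$ of them would show that $\Lambda\ge\frac12\eta\Lambda\log T>\Lambda$.

On these indices and those with $\lambda_i\le\eta\Lambda$, use (1) with $\rho_i=\min\{1,\eta\Lambda/\lambda_i\}$. Then $\sum_i\rho_i(x_i+y_i)^2\le4\eta\Lambda$. After averaging copies, the logarithm of the width is at most

$$4\eta\Lambda+\sum_{\lambda_i\ge T\Lambda}\frac12\log\frac{\lambda_i}{\eta\Lambda}+O(1)\le\sum_{\lambda_i\ge T\Lambda}\varphi(\lambda_i/\Lambda)+O\big(\eta\log\tfrac1\eta\big)\Lambda.$$

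**Intermediate singular values.** Divide the other indices into $B=O_\eta(1)$ blocks, within which $\lambda_i$ varies by a factor of at most $1+\eta$. Let block $j$ have dimension $d_j$ and largest value $\bar\lambda_j$.

The *type* of $x$ records each sum $\sum_{i\in\text{block }j}x_i^2/\lambda_i$, rounded up to a positive multiple of $\eta/B$. There are $O_\eta(1)$ types. We build a mechanism for each pair of types, multiply its two maps by the type indicators, and concatenate.

Fix a pair of types, and let $\gamma_j$ be the geometric mean of their $j$-th entries. By Cauchy–Schwarz, $\sum_j\gamma_j\le1+\eta$. Rescaling block $j$ of $x$ and $y$ by reciprocal factors puts both in the ball of squared radius $R_j^2=\bar\lambda_j\gamma_j$. This lies in $[\eta^2\Lambda/B,\,2T\Lambda]$. The maps

$$x\mapsto\big(x,\sqrt{R_j^2-\|x\|^2},0\big),\qquad y\mapsto\big(y,0,\sqrt{R_j^2-\|y\|^2}\big)$$

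place them on a sphere without changing their inner product.

Choose $\eta'>0$ with $2B\eta'\varphi(2T/\eta')\le\eta$. After appending zeros, apply Theorem 3.3 with $n_j=\max\{d_j+1,\lceil\eta'\Lambda\rceil\}$ and $\beta_0=2T/\eta'$. Blocks with $n_j>d_j+1$ add at most $\eta\Lambda+o(\Lambda)$ in total to the logarithm of the width. Every other block adds at most

$$\sum_{i\in\text{block }j}\varphi\big((1+\eta)\lambda_i\gamma_j/d_j\big)+o(\Lambda).$$

Altogether,

$$\log M\le\sum_i\varphi(\alpha_i\lambda_i)+O\big(\eta\log\tfrac1\eta\big)\Lambda+o(\Lambda),\qquad\sum_i\alpha_i\le(1+\eta)^2+\eta.$$

By (3), the first sum is at most $(1+4\eta)\Lambda$. Let $\eta\to0$ and recall that $e_{\rm att}\le2e_1$. ∎

### A.4 Proof of Theorem 4.1

The claim is invariant under $(X_i,Y_i,\theta_i,u_i)\mapsto(rX_i,rY_i,\theta_i/r^2,r^2u_i)$. Set $\rho_i=\theta_iu_i/(1-\theta_iu_i)\in(0,1)$ and rescale so that $u_i=1-\rho_i$. Then $\theta_i=\rho_i/(1-\rho_i^2)$.

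Let $\gamma$ be the standard Gaussian measure. Let $\gamma_\rho$ be the Gaussian coupling of two copies of $\gamma$ with coordinate correlations $\rho_i$. After absorbing Gaussian factors into $f$ and $g$, the law of $(X,Y)$ is $\nu=fg\,\gamma_\rho$. Writing $D$ for relative entropy, we first prove

$$2D(\nu\|\gamma_\rho)-D(\nu_X\|\gamma)-D(\nu_Y\|\gamma)\ge\sum_i(1-\rho_i^2)J_i,\qquad J_i=\mathbb E_\nu\,\partial_{\rho_i}\log\gamma_\rho.\tag{12}$$

For this we may assume that $f,g$ are bounded above and away from zero: add a constant, renormalize, and pass to the limit.

Let $P_s$ be the Ornstein–Uhlenbeck semigroup with coordinate correlations $\rho_i^s$. For $0<s<1$, put $f_s=P_sf$, $g_s=P_{1-s}g$, and

$$A_i(s)=\int\frac{(\partial_if_s)^2}{f_s}g_s\,d\gamma,\qquad B_i(s)=\int\frac{(\partial_ig_s)^2}{g_s}f_s\,d\gamma.$$

Differentiating $\int g_sf_s\log f_s\,d\gamma$ in $s$ and integrating by parts gives

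$$D(\nu\|\gamma_\rho)-D(\nu_Y\|\gamma)=\sum_i\log\frac1{\rho_i}\int_0^1A_i(s)\,ds.$$

The same identity holds with $\nu_X$ and $B_i$.

Since $\partial_iP_z=\rho_i^zP_z\partial_i$, Cauchy–Schwarz gives

$$\frac{(\partial_if_{s+z})^2}{f_{s+z}}\le\rho_i^{2z}P_z\Big[\frac{(\partial_if_s)^2}{f_s}\Big].$$

Integrating against $g_{s+z}$ shows that $\tilde A_i=\rho_i^{-2s}A_i$ is nonincreasing. Likewise, $\tilde B_i=\rho_i^{-2(1-s)}B_i$ is nondecreasing. Chebyshev's inequality for similarly ordered functions now yields

$$\log\frac1{\rho_i}\int_0^1(A_i+B_i)\,ds\ge\frac{1-\rho_i^2}2\int_0^1(\tilde A_i+\tilde B_i)\,ds.$$

Expanding in Hermite polynomials shows that, for every $s$,

$$\int\partial_if_s\,\partial_ig_s\,d\gamma=\rho_i\,\partial_{\rho_i}\!\int fg\,d\gamma_\rho=\rho_iJ_i.$$

By Cauchy–Schwarz, $\tilde A_i\tilde B_i\ge J_i^2$. Hence $\tilde A_i+\tilde B_i\ge2J_i$, which proves (12).

Finally, let $m_i^\pm=\mathbb E_\nu(X_i\pm Y_i)^2/2$. The left side of (12) equals

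$$-h(X|Y)-h(Y|X)+\sum_i\Big[\log\big(2\pi(1-\rho_i^2)\big)+\frac{1-\rho_i}{2(1+\rho_i)}m_i^++\frac{1+\rho_i}{2(1-\rho_i)}m_i^-\Big].\tag{13}$$

Its right side equals

$$\sum_i\Big[\rho_i+\frac{1-\rho_i}{2(1+\rho_i)}m_i^+-\frac{1+\rho_i}{2(1-\rho_i)}m_i^-\Big].$$

The terms in $m_i^+$ cancel. Substituting $1-\rho_i=u_i$ and $1+\rho_i=1/(1-\theta_iu_i)$ gives the theorem. ∎

### A.5 Proof of the lower bounds in Theorems 3.1 and 3.2

Let $(\varphi,\Lambda)$ be as in A.3. Constants here may depend on $\epsilon$.

**Lemma A.2.** *For $0<\eta\le1/10$, there are $n\le C\Lambda/\eta$ coordinates and variances $\beta_i>0$ such that*

$$\sum_i\varphi(\beta_i)\ge(1-C\eta)\Lambda-O_\eta(1).$$

*The centered product Gaussian with these variances, and zero in the other coordinates, gives $\mathcal E_\lambda$ probability at least $1-\eta$.*

*Proof.* Start with an optimal $\alpha$. Among indices with $\alpha_i\lambda_i<\eta$, move mass toward larger $\lambda_i$ until all but at most one have $\alpha_i\lambda_i\in\{0,\eta\}$. Drop the exception. Since $\varphi(\beta)/\beta=\varphi'(0)(1+O(\eta))$ on $(0,\eta]$, the loss is $O(\eta\Lambda+1)$. Each remaining nonzero term is at least $\varphi(\eta)$, which bounds $n$.

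Now put $\alpha_i'=\min\{(1-\eta)\alpha_i,\eta^3/2\}$ and $\beta_i=\alpha_i'\lambda_i$. The cap affects at most $2/\eta^3$ indices, so (3) bounds the further loss by $\eta\Lambda+O_\eta(1)$. The variable $\sum_ix_i^2/\lambda_i$ has mean at most $1-\eta$ and variance at most $\eta^3$. Apply Chebyshev's inequality. ∎

For fixed $\eta$ we have $\sqrt n=o(\Lambda)$. So it suffices to prove $\log M\ge\sum_i\varphi(\beta_i)-o(\Lambda)$ and then let $\eta\to0$.

#### Squared error

Let $G(x,y)=e^{-\|x-y\|^2/2}$. Rescaling rows and columns of $\widehat K$ gives an estimate $\widehat G$ with the same relative error. On any finite point set, $(\operatorname{tr}\widehat G)^2\le M\|\widehat G\|_F^2$. Take expectations, sample the points independently from a measure $\mu$ on $\mathcal E_\lambda$, and let their number grow. This gives

$$M\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\Big(\iint G^2\,d\mu\,d\mu\Big)^{-1}.$$

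Put $\tau_i=\tau(2\beta_i)$ and $Q(x)=\sum_i(1-\tau_i)x_i^2$. Since $(1-\tau_i)\beta_i\le1/4$, the variance of $Q$ under the Gaussian of Lemma A.2 is $O(n)$. Let $\mu$ be that Gaussian conditioned on $x\in\mathcal E_\lambda$ and $Q\ge\mathbb EQ-C\sqrt n$. This event has probability at least $1/2$.

Couple two copies of the unconditioned Gaussian with correlations $\tau_i$, and let $L$ be the density of this coupling relative to the independent one. Direct calculation gives

$$G(x,y)^2=L(x,y)\,e^{-Q(x)-Q(y)}\prod_i\sqrt{1-\tau_i^2}.$$

Hence $\iint G^2d\mu\,d\mu\le4\exp(-\sum_iv(\beta_i)+2C\sqrt n)$. No positivity was used, so Theorem 3.1 follows. ∎

#### Attention

Write $x_i=\sqrt{\beta_i}X_i$ and $y_i=\sqrt{\beta_i}Y_i$, and let $\Omega\subset\mathbb R^n$ be the ellipsoid in these coordinates. Now set

$$\tau_i=\tau(\beta_i),\qquad t_i=t_*(\beta_i),\qquad\Pi=\gamma_t,\qquad K_0=\frac{d\gamma_\tau}{d(\gamma\otimes\gamma)}.$$

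Explicitly,

$$\log K_0=\sum_i\Big[\beta_iX_iY_i-\frac{\beta_i\tau_i}2(X_i^2+Y_i^2)-\frac12\log(1-\tau_i^2)\Big].$$

Thus $K_0/K$ is a function of $X$ times a function of $Y$. Define

$$I=\mathbb E_\Pi\log K_0=\sum_i[\beta_it_i-m(\beta_i)]\ge0,\qquad U=\sum_i\log(1+\beta_i(1-t_i^2)).$$

Then $I+U=\sum_iw(\beta_i)$.

Put $\theta_i=t_i/(1-t_i^2)-\beta_i>0$ and $u_i=1-t_i$. These satisfy

$$\theta_iu_i<\frac12,\qquad\frac{u_i}{1-\theta_iu_i}=\frac{1-t_i^2}{1+\beta_i(1-t_i^2)}.\tag{14}$$

Under $\Pi$, the variables $\zeta_i^\pm=(X_i\pm Y_i)/\sqrt{2(1\pm t_i)}$ are independent standard Gaussians. Let $Q_0=\log K_0-I$ and

$$Q_1=\sum_i\Big[\frac{1-t_i}2\big((\zeta_i^+)^2-1\big)+\Big(\frac{1+t_i}2-\frac1{1-\theta_iu_i}\Big)\big((\zeta_i^-)^2-1\big)\Big].$$

Both are combinations of the $(\zeta_i^\pm)^2-1$ with bounded coefficients. For $Q_0$, this uses $\beta_i(1-t_i)\le\beta_i(1-\tau_i)\le1/2$. So for large $C$, the function $H=\exp(|2Q_0+Q_1|/(C\sqrt n))$ has $\mathbb E_\Pi H\le4$. Our test measure is

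$$\xi=\gamma\otimes\gamma+\frac H{K_0}\Pi,\qquad\text{with}\qquad\int K_0\,d\xi\le5.$$

**Step 1: from attention to a kernel.** Suppose that a positive mechanism of width $M$ has $e_{\rm att}\le\epsilon$. By repeating keys and taking limits, the guarantee extends to keys with arbitrary positive weights.

Write the restriction of $\xi$ to $\Omega^2$ as $\gamma(dX)\xi_X(dY)$, and let $z(X)=\int K_0\,d\xi_X$. Fix $(X,Y)\in\Omega^2$. Give the query $X$ the following keys:

- the key $Y$, with weight $1/K(X,Y)$ and value 1;
- $L$ independent keys $Y'$ from $\xi_X/\xi_X(\Omega)$, with value 0 and weights $\xi_X(\Omega)K_0(X,Y')/(Lz(X)K(X,Y'))$.

As $L\to\infty$, the exact output tends to $1/2$. The approximate masses of the two groups tend almost surely to

$$\hat a=\frac{\widehat K(X,Y)}{K(X,Y)},\qquad\hat b(X)=\frac1{z(X)}\int\frac{\widehat K}KK_0\,d\xi_X\in[0,\infty].$$

If $\hat a\le c_0\hat b$, the limiting error is at least $1/2-c_0$. Since $\epsilon<1/2$, Fatou's lemma gives $\mathbb P(\hat a>c_0\hat b)\ge5c_0$ for a small $c_0=c_0(\epsilon)$.

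We have $\Pi(\Omega^2)\ge4/5$. Hence there are a realization of the mechanism and $\delta_0>0$ for which $\hat a\ge c_0(\hat b+\delta_0)$ with $\Pi$-probability at least $3c_0$. Set

$$F=\frac{\widehat K\,K_0/K}{c_0(\hat b(X)+\delta_0)}\,\mathbf 1_{\Omega^2}.$$

Then $F=\sum_{j\le M}f_j(X)g_j(Y)$ with new nonnegative factors, and

$$\int F\,d\xi\le5/c_0,\qquad\Pi(F\ge K_0)\ge3c_0.$$

**Step 2: finding a rectangle.** Discard terms that vanish almost everywhere. Since $\xi\ge\gamma\otimes\gamma$, we can rescale the others so that $\int f_j\,d\gamma=\int g_j\,d\gamma\le C$. The inequalities of Markov and Chebyshev give an event $\mathcal G$, with $\Pi(\mathcal G)\ge c_0$, on which

$$F\ge K_0,\qquad|Q_0|\le C\sqrt n,\qquad\max_j\{f_j(X),g_j(Y)\}\le CM.$$

On $\mathcal G$ we have $K_0\ge e^{-C\sqrt n}$. Terms with a factor below $e^{-C\sqrt n}/(2CM^2)$ therefore contribute at most $K_0/2$. Set factors below this threshold or above $CM$ to zero, and round the others down to powers of two. We obtain

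$$F'=\sum_{r\le M'}c_r\mathbf 1_{\mathcal R_r}\le F,\qquad F'\ge K_0/8\text{ on }\mathcal G,\qquad M'\le CM(\log M+\sqrt n)^2,$$

where $c_r>0$ and each $\mathcal R_r\subset\Omega^2$ is a product set.

Call a rectangle *heavy* if $\Pi(\mathcal R_r\cap\mathcal G)\ge c_0/(2M')$. The others together cover at most $c_0/2$ of the mass of $\mathcal G$. With $p_r=\int_{\mathcal R_r}K_0^{-1}d\Pi$, it follows that

$$\sum_{\rm heavy}c_rp_r\ge c_0/16,\qquad\sum_rc_r\xi(\mathcal R_r)\le5/c_0.$$

So some heavy rectangle $A\times B$, with $p=p_r$, satisfies

$$\xi(A\times B)\le Cp,\qquad-\log p\le\log M'+I+C\sqrt n.\tag{15}$$

**Step 3: the rectangle is small.** Let $\nu=\mathbf 1_{A\times B}\,\Pi/(pK_0)$. By (15), $\gamma(A)\gamma(B)\le Cp$ and $\mathbb E_\nu H\le C$. Jensen's inequality therefore gives

$$D(\nu_X\|\gamma)+D(\nu_Y\|\gamma)\ge-\log p-C,\qquad|\mathbb E_\nu(2Q_0+Q_1)|\le C\sqrt n.$$

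The measure $\nu$ has the form required by Theorem 4.1, with interactions $\theta_i$. That theorem, (14), and the identity (13) with $\rho=t$ give

$$2D(\nu\|\Pi)-D(\nu_X\|\gamma)-D(\nu_Y\|\gamma)\ge U+\mathbb E_\nu Q_1.$$

Since $D(\nu\|\Pi)=-\log p-I-\mathbb E_\nu Q_0$, these inequalities imply

$$-\log p\ge U+2I-C\sqrt n.$$

With (15), this yields $\log M'\ge\sum_iw(\beta_i)-C\sqrt n$. The bound on $M'$ then gives $\log M\ge\sum_iw(\beta_i)-o(\Lambda)$, completing the proof of Theorem 3.2. ∎

### A.6 Proof of Theorem 3.4

Embed the ball in a sphere as in A.3, with $n=d+1$, and use the notation of A.2. Fix a small $\eta>0$ and set $\sigma=1-\eta$. With $c$ from (11), put

$$s_a=s_\sigma(a),\quad z_a=\eta R^2(s-s_a),\quad J=\lceil5\eta^2R^2/c\rceil,\quad\Delta=J\log\tfrac1\eta+4\eta^2R^2.$$

**The polynomial factor.** The vectors $\tilde x=(x,1)$ and $\tilde y=(y,1-s_a)$ have inner product $s-s_a$. For a standard Gaussian $\omega$, the product $(\omega^\top\tilde x)(\omega^\top\tilde y)$ has this mean. Its $L^2$ norm is at most $\sqrt3\,\|\tilde x\|\|\tilde y\|\le4$. With independent $\omega_i$, the estimator

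$$\sum_{j=0}^J\frac{(\eta R^2)^j}{j!}\prod_{i=1}^j(\omega_i^\top\tilde x)(\omega_i^\top\tilde y)$$

has width $J+1$ and is unbiased for the degree-$J$ Taylor polynomial of $e^{z_a}$. Its $L^2$ norm is at most

$$\sum_{j\le J}\frac{(4\eta R^2)^j}{j!}\le\eta^{-J}e^{4\eta^2R^2}=e^\Delta.$$

Let $P_a$ average $\lceil e^{2\Delta+2J}\rceil$ copies, independently of the pooled features. Then $\mathbb E|P_a|\le e^\Delta$. Taylor's theorem and $|z|^{J+1}/(J+1)!\le e^{e|z|-J}$ give

$$\mathbb E|P_a-e^{z_a}|\le2e^{z_a}e^{4|z_a|-J}.\tag{16}$$

**The estimator.** Take the pooled features of Lemma A.1 for this $\sigma$ and $\Delta$, and define

$$\widehat k=\sum_ae^{\eta R^2s_a}P_a\bar Z_a.$$

By that lemma, the cross terms have expected absolute value $o(k)$. In the remaining terms, replace $P_a$ by $e^{z_a}$. By (11) and (16), the expected absolute change is at most

$$2k\sum_a\exp\big(C\ell^2-cR^2(s-s_a)^2+4\eta R^2|s-s_a|-J\big)\le k\cdot O(R)\,e^{C\ell^2-\eta^2R^2/c}=o(k).$$

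What remains is $k^\eta\sum_a\bar Z_a^=$, which is within $o(k)$ of $k$ in $L^1$ by Lemma A.1. Thus $e_1=o(1)$, and

$$\log M_{\rm att}^\pm\le n\max\{\underline w,w_\sigma\}+C\eta^2\log\tfrac1\eta\,R^2+o(R^2).\tag{17}$$

**The gain.** The objective defining $w(\beta)$ has second derivative at most $-2\beta/(1+\beta)$ on $[-1,1]$. Replacing $\beta$ by $\sigma\beta$ inside its logarithm lowers it by at least $\eta\beta(1-t^2)/(1+\beta)$. Hence

$$\underline w\le w(\beta)-\frac\beta{1+\beta}(t_*-\tau)^2,$$

$$w_\sigma\le w(\beta)-\frac\beta{1+\beta}\min_{|t|\le1}\big[(t-t_*)^2+\eta(1-t^2)\big].$$

For $\beta\le\beta_0$, both $t_*-\tau$ and $1-t_*^2$ are bounded below by positive constants. So $\max\{\underline w,w_\sigma\}\le w(\beta)-c'\eta\beta$, where $c'>0$ depends only on $\beta_0$.

Choose $\eta$ small enough that $C\eta\log(1/\eta)\le c'/2$. Then (17) gives

$$\log M_{\rm att}^\pm\le d\,w(R^2/d)-\tfrac12c'\eta R^2+o(R^2).$$

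Theorem 3.2 gives $\log M_{\rm att}^+=d\,w(R^2/d)+o(R^2)$, and the claim follows. ∎
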